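# Minimax Generalized Ridge Forecasts, Model Averaging and the Value of Unlabeled Regressors in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study forecasting in a centered Gaussian regression with an unknown and arbitrary covariance matrix, from $n$ complete observations and $m$ further rows of regressors. We assume only an upper bound on the residual variance of each model in a candidate list, which contains the null model and need not be nested. When the bounds hold on average over a prior, we find the minimax risk exactly, for every $n$, $m$ and number of regressors. It is attained by averaging generalized ridge regressions on the eigenvectors of a model averaging matrix computed from all $n+m$ rows. Knowing the covariance of the regressors would reduce this risk by a factor of at most $1+n/m$, and this factor is best possible. When the bounds hold for the true distribution itself, the same forecast is asymptotically minimax with an explicit sharp constant, provided that an effective dimension $d$ diverges and $d/n$ stays away from one. Under additional growth conditions on the number of rows, the list and the signal, a forecast that does not use the bounds attains the same constant.

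## 1 Introduction

Ordinary least squares (OLS) replaces the population moments of the regressors by sample moments, and it forecasts poorly when the regressors are numerous. The generalized ridge regression (GRR) estimator of Hoerl and Kennard (1970) responds by giving each orthogonalized regressor its own biasing factor. Ullah, Wan, Wang, Zhang and Zou (2014) observed that an estimator of this form also arises when the distribution of the regressors is estimated by smoothing. Their observation raises the question of how much information about that distribution can be worth.

A second response is model averaging (MA), with weights chosen, for example, as in Hansen (2007) or Hansen and Racine (2012). Following an earlier connection due to Leamer and Chamberlain (1976), Ullah et al. (2014) showed that MA on orthogonalized regressors is GRR, and converted the weights into biasing factors. They obtained no such relation for sub-models of the original regressors. Their optimality results, like most in this literature, compare an estimator only with members of its own family.

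Sharp comparisons with all estimators go back to Pinsker (1980). For random regressors, Goldenshluger and Tsybakov (2001, 2003) treated ellipsoids when the regressors are independent and standardized and the number of fitted coefficients is small relative to $n$. Mourtada (2022) found the exact minimax risk for unrestricted coefficients. With dimension proportional to $n$, Dicker (2016) proved that ridge regression is asymptotically minimax over balls when the covariance is known, and Dicker (2013) found the asymptotically best linearly equivariant forecast when it is unknown. Chen, Jiang and Zhang (2026) computed the limiting risk of nested model averages. Yuval and Rosset (2022, 2023) evaluated particular estimators that use unlabeled regressors, that is, rows with no response. None of these results gives the minimax risk when the covariance must be learned from a finite number of such rows.

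The objective of this paper is to solve that problem for Gaussian regressors and any list of candidate models. The solution uses the link between GRR and MA, applied to the pooled regressors and extended to non-nested models. It is optimal among all forecasts, linear or not. It also shows that $m=10n$ rows bring the minimax risk within ten percent of its value under a known covariance, however many regressors there are and however collinear they may be. These statements are exact for bounds that hold on average, and asymptotic, under the conditions on $d$ in the abstract, for bounds that hold for each distribution.

Section 2 presents the problem and the ridge forecasts. Section 3 connects them with model averaging and proves exact minimaxity. Section 4 gives the asymptotic constant and a feasible forecast. Section 5 measures the value of knowing the covariance, and Section 6 concludes.

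## 2 Ridge Forecasts on Pooled Regressors

Let $x\in\mathbb R^q$ and $y\in\mathbb R$ have a centered, nonsingular joint normal law $P$. Take $N=n+m$ independent copies, with $n,m\ge1$, and collect them in the $N\times q$ matrix $X$ and the vector $Y=(Y_1',Y_2')'$. Subscripts 1 and 2 refer to the first $n$ and the last $m$ rows. We observe $X$ and $Y_1$. A forecast $\delta(X,Y_1)$ has risk

$$R(\delta,P)=m^{-1}E\|Y_2-\delta\|^2 .$$

By symmetry, the minimax problem is the same as that of forecasting one response with the help of $m-1$ unlabeled rows.

For $S\subset\{1,\dots,q\}$, write $v_S(P)=\operatorname{Var}(y\mid x_S)$. Let $\mathcal M$ be any list of subsets containing $\emptyset$. Fix bounds $b_S>0$ for $S\in\mathcal M$, and put $\sigma^2=\min_{S\in\mathcal M}b_S$. Define

$$\mathcal P=\{P: v_S(P)\le b_S\text{ for all }S\in\mathcal M\},$$
$$\Gamma=\Big\{\text{priors }\pi:\int v_S(P)\,d\pi(P)\le b_S\text{ for all }S\in\mathcal M\Big\}.$$

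The corresponding minimax risks, over all measurable forecasts, are

$$R^*=\inf_\delta\sup_{P\in\mathcal P}R(\delta,P),\qquad \bar R=\inf_\delta\sup_{\pi\in\Gamma}\int R(\delta,P)\,d\pi(P).$$

Point masses show that $R^*\le\bar R$. A list consisting of the null and full models bounds the total and noise variances. A nested list prescribes a rate of decay for the approximation error. The covariance of $x$ is never restricted.

The bounds will enter through one sequence. Let $\phi$ be the lower convex hull, on $[0,N]$, of the point $(N,0)$ and the points

$$\big(|S|,\,(N-|S|)b_S\big),\qquad S\in\mathcal M,\ |S|<N .$$

Put

$$\tau_j=\phi(j-1)-\phi(j),\qquad s_j=\tau_j-\sigma^2,\qquad j=1,\dots,N. \tag{1}$$

Since $\phi$ is convex and $\phi(k)\ge(N-k)\sigma^2$, we have $s_1\ge\dots\ge s_N\ge0$. If $q<N$, the last inequality for $\phi$ is an equality at the size of the model with the smallest bound. Hence $s_j=0$ for $j>q$.

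For an $N\times N$ orthogonal matrix $Q$ and a positive vector $t$, let $K=Q\operatorname{diag}(t)Q'$ and

$$\delta_{Q,t}=K_{21}K_{11}^{-1}Y_1=Z_2(Z_1'Z_1+D)^{-1}Z_1'Y_1. \tag{2}$$

Here $Z$ consists of the columns of $Q$ with $t_j>t_{\min}$, and $D$ is diagonal with $D_j=t_{\min}/(t_j-t_{\min})$. Thus (2) is a GRR forecast whose regressors are orthonormal over all $N$ rows. It is the conditional mean of $Y_2$ when $Y\sim N(0,K)$ given $Q$. With $Q$ uniformly (Haar) distributed, its mean squared error in that model is

$$B(t)=m^{-1}E\operatorname{tr}(K_{22}-K_{21}K_{11}^{-1}K_{12}). \tag{3}$$

**Lemma 1.** There are numbers $a_j(t)\ge0$ such that, whenever $Y=Qz$ with $Q$ Haar distributed and independent of $z$,

$$m^{-1}E\big(\|Y_2-\delta_{Q,t}\|^2\mid z\big)=\sum_j a_j(t)z_j^2 .$$

Moreover $B(t)=\sum_ja_j(t)t_j$, $a(\Pi t)=\Pi a(t)$ for each permutation matrix $\Pi$, and $t_i\ge t_j$ implies $a_i(t)\le a_j(t)$.

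*Proof.* The left side is a nonnegative quadratic form in $z$. Changing the sign of a column of $Q$ preserves both $K$ and the law of $Q$, so the form is diagonal. Permuting columns gives $a(\Pi t)=\Pi a(t)$.

Taking $z\sim N(0,\operatorname{diag}(\tilde t))$ gives $B(\tilde t)\le\sum_ja_j(t)\tilde t_j$, with equality for $\tilde t=t$. If $\tilde t$ interchanges $t_i$ and $t_j$, then $B(\tilde t)=B(t)$, and so $(a_i-a_j)(t_i-t_j)\le0$. If $t_i=t_j$, symmetry gives $a_i=a_j$. ∎

## 3 Connection between Model Averaging, Ridge Forecasts and the Minimax Risk

### 3.1 From Candidate Models to Ridge Forecasts

Let $t$ be positive and nonincreasing. Put $k_0=0$, and let $k_1<\dots<k_I$ be the indices $k<N$ with $t_k>t_{k+1}$. A *scheme* is such a vector together with models $S_i\in\mathcal M$ of sizes $k_i$, for $i=0,\dots,I$. The vector $\tau$, together with models that produce the vertices of $\phi$, is the *hull scheme*.

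By Lemma 1, $a=a(t)$ is nondecreasing and is constant wherever $t$ is. With $a_0=0$, define

$$c_i=a_{k_i+1}-a_{k_i}\ge0,\qquad A=\sum_{i=0}^Ic_i(I_N-P_{S_i}),$$

where $P_S$ is the projection on the columns $S$ of the pooled matrix $X$. The eigenvectors of $A$ are those of the MA matrix $\sum_ic_iP_{S_i}/\sum_ic_i$.

Write $A=Q\operatorname{diag}(\alpha)Q'$ with $\alpha$ nondecreasing, choosing $Q$ uniformly among the possible eigenbases. The ordered spectra of the summands of $A$ add up to $a$. Ky Fan's inequality therefore says that $\alpha$ is majorized by $a$, or equivalently that

$$\alpha=\sum_\Pi\lambda_\Pi\,\Pi a$$

for some probability weights on the permutations (Marshall, Olkin and Arnold (2011)). Take the weights of least Euclidean norm. The forecast of the scheme is

$$\delta=\sum_\Pi\lambda_\Pi\,\delta_{Q,\Pi t}, \tag{4}$$

averaged over the choice of $Q$.

**Lemma 2.** For every scheme and every $P$,

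$$R(\delta,P)\le\sum_ic_i(N-k_i)v_{S_i}(P). \tag{5}$$

If $(N-k_i)b_{S_i}\le\sum_{j>k_i}t_j$ for every $i$, then the average risk under each $\pi\in\Gamma$ is at most $B(t)$.

*Proof.* For a fixed orthogonal $O$, the triples $(OX,OY,OQ)$ and $(X,Y,Q)$ have the same law. This operation leaves $\alpha$ and $z=Q'Y$ unchanged. Hence $Q$ is Haar distributed and independent of $(\alpha,z)$. By convexity of the loss and Lemma 1,

$$R(\delta,P)\le E\sum_\Pi\lambda_\Pi\sum_j(\Pi a)_jz_j^2=E\sum_j\alpha_jz_j^2=E\,Y'AY .$$

Now $E\,Y'(I_N-P_S)Y=(N-|S|)v_S(P)$, which gives (5). The last assertion follows from $\sum_ic_i\sum_{j>k_i}t_j=\sum_ja_jt_j=B(t)$. ∎

When the models of the scheme are nested, $\alpha=a$. We may then take $Q$ to be the Gram–Schmidt basis of the pooled regressors in their order of entry, completed at random, and use the single GRR forecast $\delta_{Q,t}$. The proof of Lemma 2 is unchanged.

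In this case the link with MA is explicit. With $1/t_0=0$, the numbers

$$w_i=t_N\big(1/t_{k_i+1}-1/t_{k_i}\big)$$

are nonnegative and sum to one, and $t_NK^{-1}=I_N-\sum_iw_iP_{S_i}$. The forecast (2) minimizes $Y'K^{-1}Y$ over $Y_2$. It is therefore the unique way to fill in $Y_2$ so that the model average of the completed data reproduces the filled-in values. The total weight of the models containing regressor $j$ is $1/(1+D_j)$, which is relation (24) of Ullah et al. (2014) on the pooled sample.

### 3.2 Exact Minimaxity

**Theorem 1.** For all $n$, $m$, $q$, $\mathcal M$ and positive bounds,

$$\bar R=B(\tau),$$

and the forecast of the hull scheme attains this value.

In particular, for the hull scheme, no forecast has risk at most a fixed fraction less than one of the right side of (5) at every $P$.

The lower bound uses the triangular group, as in James and Stein (1961) and Giri, Kiefer and Stein (1963). Its main ingredient is a prior that makes the reduced problem exactly Gaussian.

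Let $\Xi$ be an $N\times N$ standard normal matrix, and write $\Xi=QT$ with $T$ upper triangular with positive diagonal. By Bartlett's decomposition, $Q$ is Haar distributed and independent of $T$. The entries of $T$ are independent, with $T_{jj}^2\sim\chi^2_{N-j+1}$ and $T_{jl}\sim N(0,1)$ for $l>j$.

Let $\theta\sim\nu$ be a random vector in $\mathbb R^N$ with $\theta_j=0$ for $j>q$, and let $u\sim N(0,I_N)$. Take $\Xi$, $\theta$ and $u$ independent, and put

$$Y=\Xi\theta+\sigma u,\qquad V_k=\sum_{j>k}\theta_j^2,\qquad B_\nu=m^{-1}E\|Y_2-E(Y_2\mid Q,Y_1)\|^2 .$$

**Lemma 3.** Let $s_1\ge\dots\ge s_N\ge0$, with $s_j=0$ for $j>q$, and let $\gamma\sim N(0,I_N)$. There is a bounded function $\theta$ of $\gamma$, with $\theta_j=0$ for $j>q$, such that $T\theta\sim N(0,\operatorname{diag}(s))$ and, for $k<N$,

$$V_k=\frac{\sum_{j>k}s_j\gamma_j^2}{\sum_{j>k}\gamma_j^2},\qquad EV_k=\frac{1}{N-k}\sum_{j>k}s_j. \tag{6}$$

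Its law $\nu$ satisfies $B_\nu=B(\sigma^2+s)$.

*Proof.* Put $\omega_j=\gamma_j/(\sum_{l\ge j}\gamma_l^2)^{1/2}$. These variables are independent, because the length and direction of a standard normal vector are independent. Each $\omega_j$ is a coordinate of a uniform unit vector in $\mathbb R^{N-j+1}$, so $\omega_jT_{jj}\sim N(0,1)$.

Starting from $V_N=0$, define successively for $j=N,\dots,1$

$$\theta_j=\omega_j\sqrt{s_j-V_j}.$$

Then $V_{j-1}=(1-\omega_j^2)V_j+\omega_j^2s_j\le s_j$, so every square root is defined. This recursion gives (6).

Condition on $\omega_{j+1},\dots,\omega_N$ and on the rows of $T$ below row $j$. These determine $(T\theta)_l$ for $l>j$, whereas

$$(T\theta)_j=\sqrt{s_j-V_j}\;\omega_jT_{jj}+\sum_{l>j}T_{jl}\theta_l$$

is a sum of independent centered normals with variances $s_j-V_j$ and $V_j$. Thus $T\theta\sim N(0,\operatorname{diag}(s))$. Given $Q$, it follows that $Y\sim N(0,Q\operatorname{diag}(\sigma^2+s)Q')$. ∎

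The next lemma shows that an unknown covariance can conceal $T$, and can also make an arbitrary list behave like a nested one.

**Lemma 4.** Let $\nu$ have bounded support and let $\epsilon>0$. There is a random law $P$, defined jointly with $\theta\sim\nu$, such that

$$v_S(P)\le\sigma^2+V_{|S|}+\epsilon\|\theta\|^2\quad\text{for all }S, \tag{7}$$

and every forecast has average risk at least $B_\nu-\epsilon$.

*Proof.* Let $p=\min(q,N)$. The group of $p\times p$ upper triangular matrices with positive diagonal is solvable, hence amenable. It therefore carries compactly supported probability measures $\mu_l$ such that, for every group element $g$, the left translate $g\mu_l$ differs from $\mu_l$ by $o(1)$ in total variation (Bondar and Milnes (1981)).

Draw $L\sim\mu_l$ independently. Let $\tilde X$ consist of the $p$ columns

$$\Xi_{[p]}L=Q_{[p]}(T_{[p]}L),$$

followed by $q-p$ independent standard normal columns. Here $[p]$ denotes the first $p$ columns or, for $T$, the leading square block.

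By dominated convergence and maximal coupling, we can construct $L^\circ\sim\mu_l$, independent of $(\Xi,\theta,u)$ and the extra columns, with $\Pr(L^\circ\ne T_{[p]}L)\to0$. Replacing $T_{[p]}L$ by $L^\circ$ gives a matrix $X^\circ$ that is a function of $Q$ and independent noise. For any forecast $\delta$, let $\delta^M$ be its projection on the ball of radius $M$. Then

$$\begin{aligned}mB_\nu&\le E\|Y_2-\delta^M(X^\circ,Y_1)\|^2\\&\le E\|Y_2-\delta(\tilde X,Y_1)\|^2+4M^2\Pr(L^\circ\ne T_{[p]}L)+4E\|Y_2\|^21\{\|Y_2\|>M\}.\end{aligned}$$

Choose $M$, and then $l$, so that the last two terms total at most $m\epsilon$.

Finally, transform each row $\tilde x$ into

$$x_i=\sum_{j=1}^qi^{\,j-1}h^j\tilde x_j,\qquad i=1,\dots,q,$$

with $h>0$ small. This map is fixed and invertible, so the risk bound is preserved. Given $(\theta,L)$, the rows of $(X,Y)$ are independent with a common nonsingular normal law $P$.

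If $|S|=k$, inversion of a $k\times k$ Vandermonde matrix shows that the span of $x_S$ has a basis $\tilde x_j+O(h)$, $j\le k$. As $h\to0$, this span converges to that of the first $k$ underlying standard normal variables, uniformly over the support of $\mu_l$. The residual variance of $y$ on the latter span is $\sigma^2+V_k$. This proves (7). ∎

*Proof of Theorem 1.* In the hull scheme, $(N-k_i)b_{S_i}=\phi(k_i)=\sum_{j>k_i}\tau_j$. Lemma 2 gives $\bar R\le B(\tau)$.

Conversely, apply Lemmas 3 and 4 to the sequence (1). For $S\in\mathcal M$ with $|S|<N$,

$$\sigma^2+EV_{|S|}=\frac{\phi(|S|)}{N-|S|}\le b_S .$$

For $|S|\ge N$ we have $V_{|S|}=0$ and $\sigma^2\le b_S$. By (7), the prior belongs to $\Gamma$ after $y$ is multiplied by a constant that tends to one as $\epsilon\to0$. Hence $\bar R\ge B_\nu=B(\tau)$. ∎

## 4 Asymptotically Optimal Forecasts

For a nonincreasing vector $s\ge0$, define its *effective dimension* $d\in[0,n)$ by

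$$d=\sum_{j=1}^Nf_j,\qquad f_j=\frac{s_j}{s_j+\kappa},\qquad\kappa=\sigma^2\frac{N-d}{n-d}. \tag{8}$$

The solution exists and is unique, because $\kappa$ increases to infinity as $d$ increases to $n$. It is nondecreasing in each $s_j$. Put

$$\mathcal E=\frac{\sigma^2d}{n-d},\qquad\text{so that}\qquad\kappa d\le N\mathcal E. \tag{9}$$

Below, $0<\eta<1$. The constants $C_\eta$ depend only on $\eta$, and $c$ and $C$ are absolute. In the proofs we rescale so that $\sigma^2=1$.

### 4.1 A Closed Form for the Risk

Approximations of the following type were obtained by Dereziński, Liang, Liao and Mahoney (2020) under a stable rank condition. We need an error of order $1/n$, uniformly in $m$ and the spectrum. The proof uses differentiation under Haar measure, a standard device in random matrix theory (Pastur and Shcherbina (2011)).

**Lemma 5.** If $s\ge0$ is nonincreasing, $n\ge C_\eta$ and $d\le(1-\eta)n$, then

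$$|B(\sigma^2+s)-\sigma^2-\mathcal E|\le C_\eta\sigma^2/n .$$

*Proof.* Put $t=1+s$ and $\Lambda=\operatorname{diag}(t)$. Let $Q_1$ be the first $n$ rows of a Haar matrix $Q$, and define

$$G=Q_1'(Q_1\Lambda Q_1')^{-1}Q_1,\qquad \rho=\operatorname{tr}G,\qquad H=\Lambda^{1/2}G\Lambda^{1/2}.$$

The matrix $H$ is an orthogonal projection of rank $n$. Write $h_i=H_{ii}$. The average conditional variance in (3) is $W=m^{-1}\sum_it_i(1-h_i)$, so $B(t)=EW$.

*Step 1: an identity.* Let $\partial_{ij}$ denote differentiation when $Q_1'$ is rotated with generator $e_ie_j'-e_je_i'$. Direct calculation gives

$$\partial_{ij}G_{ij}=G_{jj}-G_{ii}-(t_i-t_j)(G_{ii}G_{jj}+G_{ij}^2),\qquad \partial_{ij}\rho=-2(t_i-t_j)(G^2)_{ij}.$$

Haar invariance implies $E\,\partial_{ij}\{G_{ij}\psi(\rho)\}=0$ for smooth $\psi$. Sum over $j$, using $G\Lambda G=G$ and $\operatorname{tr}G\Lambda=n$, to get

$$E\big[\psi(\rho)\{\rho(1-h_i)-mh_i/t_i\}\big]=E[A_i\psi(\rho)+2B_i\psi'(\rho)],$$

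where $A_i=t_i(G^2)_{ii}-G_{ii}$ and $B_i=t_i(G^3)_{ii}-(G^2)_{ii}$.

With $w=(\Lambda^{-1}-t_i^{-1}I_N)He_i$, these terms equal

$$A_i=\sum_jH_{ij}^2(t_j^{-1}-t_i^{-1}),\qquad B_i=w'Hw+A_i/t_i .$$

Since $t_j\ge1$ and $\sum_{j\ne i}H_{ij}^2=h_i(1-h_i)$, both $|A_i|$ and $\|w\|^2$ are at most $1-h_i$. Therefore

$$\Big|E\big[\psi(\rho)\{\rho(1-h_i)-mh_i/t_i\}\big]\Big|\le E\big[(1-h_i)\{|\psi(\rho)|+4|\psi'(\rho)|\}\big]. \tag{10}$$

*Step 2: concentration of $\rho$.* Put $r=n-d$, $\Delta=\rho-r$ and $p_i=t_i/(t_i+m/r)$. Since $p_i=f_i+(1-f_i)/\kappa$, equation (8) gives $\sum_ip_i=n=\sum_ih_i$. Also

$$p_i\{\rho(1-h_i)-mh_i/t_i\}=\Delta\,p_i(1-h_i)+r(p_i-h_i).$$

Let $J=\sum_ip_i(1-h_i)$. Take $\psi(\rho)=\Delta$ in (10), multiply by $p_i$ and sum. This gives $EJ\Delta^2\le EJ|\Delta|+4EJ$. By Cauchy–Schwarz,

$$EJ\Delta^2\le9EJ,\qquad EJ|\Delta|\le3EJ .$$

The numbers $1-h_i$ lie in $[0,1]$ and sum to $m$, and $p_i$ is nonincreasing. Hence

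$$J\ge J_0:=\sum_{i>n}p_i=\sum_{i\le n}(1-p_i),\qquad \sum_ip_i(1-p_i)\le2J_0 .$$

Next take $\psi=1$ in (10), multiply by $p_i^2$ and sum. This gives $rE\sum_ip_i(p_i-h_i)\le4EJ$, and consequently $EJ\le2J_0+4EJ/r$. As $r\ge\eta n\ge8$, we obtain $EJ\le4J_0$, and thus $E\Delta^2\le36$.

Finally take $\psi=1$, multiply by $t_i/m$ and sum, to get $|E\rho W-n|\le EW$. It follows that

$$|rB(t)-n|\le7(EW^2)^{1/2}. \tag{11}$$

*Step 3: a second moment bound.* Let $k=\lceil(1-\eta/2)n\rceil$. For $j\ge k$ we have $f_j\le d/k\le1-\eta/2$, so $s_j\le2\kappa f_j/\eta$. By (9), $\sum_{j>k}s_j\le2N/\eta^2$. The mean $\bar t$ of $t_{k+1},\dots,t_N$ is therefore at most $C_\eta$.

The conditional variance of the response in row $n+1$ is at most $g'Kg$ for any vector $g$ supported on the first $n+1$ rows with $g_{n+1}=1$. Choose the shortest such $g$ that is orthogonal to the first $k$ columns of $Q$. Then $\|g\|^{-2}$ has the beta law with parameters $(n+1-k)/2$ and $k/2$. Moreover $g'Kg=\|g\|^2\sum_{j>k}t_j\zeta_j^2$, where $\zeta$ is a uniform unit vector independent of $g$. By exchangeability of the last $m$ rows,

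$$EW^2\le E(g'Kg)^2\le3\bar t^{\,2}\frac{(n-1)(n-3)}{(n-k-1)(n-k-3)}\le C_\eta .$$

Since $n/r=1+\mathcal E$, the lemma follows from (11). ∎

### 4.2 Bounds That Hold for Each Distribution

From now on, $d$ and $\mathcal E$ refer to the sequence (1).

**Theorem 2.** If $C_\eta\le d\le(1-\eta)n$, then

$$(1-C_\eta d^{-1/4})\,\mathcal E\ \le\ R^*-\sigma^2\ \le\ B(\tau)-\sigma^2\ \le\ (1+C_\eta/d)\,\mathcal E .$$

The constants do not depend on $m$, $q$, the list or the bounds. The theorem covers the nonparametric range $d=o(n)$ as well as the range where $d$ is proportional to $n$.

*Proof.* The upper bounds follow from Theorem 1 and Lemma 5. For the lower bound we shrink the prior of Lemma 3 until it satisfies all the constraints with high probability.

Put $\epsilon=d^{-1/4}$, set $s_j=f_j=0$ for $j>N$, and define

$$g(j)=\lceil(1+\epsilon)j+\epsilon d\rceil,\qquad \tilde s_j=(1-\epsilon)\min(s_{g(j)},\kappa/\epsilon).$$

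*Step 1: the risk changes little.* Since $\tilde s\le s$, its effective dimension satisfies $\tilde d\le d$, and the corresponding $\tilde\kappa$ is at most $\kappa$. Comparing a sum with the integral of the nonincreasing function $x\mapsto f_{\lceil x\rceil}\le1$, we get

$$\tilde d\ge(1-\epsilon)^2\sum_jf_{g(j)}\ge\frac{(1-\epsilon)^2}{1+\epsilon}(d-\epsilon d-2)\ge(1-C\epsilon)d .$$

Lemma 5 then gives

$$B(1+\tilde s)\ge1+(1-C_\eta\epsilon)\mathcal E. \tag{12}$$

Also $\min(s_j,\kappa/\epsilon)\le2\kappa f_j/\epsilon$. By (9), the mean $\bar s$ of the $\tilde s_j$ is at most $2\mathcal E/\epsilon$.

*Step 2: the constraints hold.* Construct $\theta$ from $\tilde s$ and $\gamma$ by Lemma 3. Let $\mathcal A$ be the event that

$$\Big|\sum_{j\le l}(\gamma_j^2-1)\Big|\le\frac{\epsilon(l+d)}2\quad\text{for all }l,$$
$$\sum_{j>k}\gamma_j^2\ge(1-\epsilon)(N-k)\quad\text{whenever }N-k\ge\epsilon d .$$

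We have $Ee^{\lambda(\gamma_1^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$. By the maximal inequality for exponential supermartingales, the absolute sum of the first $l$ such centered squares exceeds $al+b$ for some $l$ with probability at most $2e^{-ab/4}$, when $0<a\le1$ and $b>0$. Apply this forwards with $(a,b)=(\epsilon/2,\epsilon d/2)$ and backwards with $(a,b)=(\epsilon/2,\epsilon^2d/2)$. The result is

$$\Pr(\mathcal A^c)\le4\exp(-d^{1/4}/16).$$

Fix $x>0$, and let $l$ be the number of indices with $\tilde s_j>(1-\epsilon)x$. If $l>k$, then $s_{g(l)}>x$, and on $\mathcal A$,

$$\sum_{j=k+1}^l\gamma_j^2\le g(l)-k\le\#\{j>k:s_j>x\}.$$

Integration over $x$ gives

$$\sum_{j>k}\tilde s_j\gamma_j^2\le(1-\epsilon)\sum_{j>k}s_j\quad\text{on }\mathcal A. \tag{13}$$

The left side vanishes if $N-k<\epsilon d$. By (6), on $\mathcal A$ we therefore have $1+V_k\le\phi(k)/(N-k)$ for every $k<N$.

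Let $\nu$ be the law of $\theta$ given $\mathcal A$. Lemma 4, with rescaling as in the proof of Theorem 1, yields priors supported on $\mathcal P$ and shows that $R^*\ge B_\nu$.

*Step 3: conditioning costs little.* Fix $i>n$ and put $\mu=(\Xi\theta)_i$. Before conditioning, $\mu$ is normal given $Q$ with variance $\sum_j\tilde s_jQ_{ij}^2$, so $E\mu^4\le9\bar s^2$.

Let $\hat\mu(Q,Y_1)$ be the posterior mean of $\mu$ under $\nu$. Clip it to $[-M,M]$ and use it under the unconditioned prior. Since $u_i$ is independent of $(\gamma,\mu,Q,Y_1)$,

$$B(1+\tilde s)-1\le B_\nu-1+4M^2\Pr(\mathcal A^c)+4E\mu^4/M^2 .$$

Minimizing over $M$ gives

$$B_\nu\ge B(1+\tilde s)-24\bar s\Pr(\mathcal A^c)^{1/2}\ge B(1+\tilde s)-C\epsilon\mathcal E. \tag{14}$$

Together with (12), this completes the proof. ∎

### 4.3 A Feasible Forecast

The hull scheme depends on the bounds. We now remove this dependence by applying the $Q$-aggregation criterion (Dai, Rigollet and Zhang (2012); Lecué and Rigollet (2014)) to a small validation sample. Put

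$$\ell=(\log N)^3\log(2|\mathcal M|).$$

**Theorem 3.** For every $n$, $m$, $q$ and $\mathcal M$ there is a forecast $\hat\delta$, depending neither on the bounds nor on $\eta$, such that

$$\sup_{P\in\mathcal P}R(\hat\delta,P)-\sigma^2\le\Big\{1+C_\eta\Big(\frac1{\log N}+\frac\ell d\Big)\Big\}\mathcal E$$

for all bounds with $b_\emptyset\le N\sigma^2$ and $C_\eta\ell\le d\le(1-\eta)n$.

By Theorem 2, $\hat\delta$ thus attains the sharp constant along any such sequence with $\eta$ fixed and $d/\ell\to\infty$.

*Proof.* Put $\epsilon=1/\log N$, $h=\lceil\epsilon n\rceil$ and $n_1=n-2h$. The hypotheses allow us to assume that $n$ is large. Take the grid $N^{-2}(1+\epsilon)^l$, $l=0,1,\dots$, ending at its first value above $N^2$.

Let $\mathcal T$ contain all schemes for which every $t_j-1$ lies on the grid. Each grid value is either unused or occupies a block that starts just after some $k_i$, and the block is identified by $S_i$. Hence

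$$\log(2|\mathcal T|)\le C(\log N)^2\log(2|\mathcal M|).$$

For each scheme $\xi\in\mathcal T$, use (4) with all of $X$ and the first $n_1$ responses to forecast the other $N-n_1$ responses. Let $e_\xi$ be the error vector, and put $e_w=\sum_\xi w_\xi e_\xi$. Split the $2h$ withheld complete rows into two groups of size $h$. Let $\|\cdot\|_a$ and $\|\cdot\|_b$ be the Euclidean seminorms on these groups. Choose probability weights $\hat w$ to minimize the observable criterion

$$\|e_w\|_a^2+\sum_\xi w_\xi\|e_\xi\|_a^2, \tag{15}$$

breaking ties by least norm. Let $\hat\delta$ be the resulting average of forecasts on the last $m$ rows.

*Step 1: an oracle inequality.* Fix a scheme with error $e_*$, and put $F^2=\sum_\xi\hat w_\xi\|e_\xi-e_*\|_a^2$. The value of the quadratic (15) at this scheme exceeds its minimum by at least $\|e_{\hat w}-e_*\|_a^2$. This implies

$$\|e_{\hat w}\|_a^2-\|e_*\|_a^2\le-F^2/2,\qquad \sum_\xi\hat w_\xi\|e_\xi\|_a^2\le2\|e_*\|_a^2 .$$

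Let $\zeta$ be the least number such that $|\langle v,v^\circ\rangle_b-\langle v,v^\circ\rangle_a|\le\zeta\|v\|_a\|v^\circ\|_a$ whenever $v$ and $v^\circ$ lie in the span of the same three error vectors. Then

$$\begin{aligned}\|e_{\hat w}\|_b^2-\|e_*\|_b^2&=\sum_{\xi,\xi^\circ}\hat w_\xi\hat w_{\xi^\circ}\langle e_\xi-e_*,\,e_{\xi^\circ}+e_*\rangle_b\\&\le-F^2/2+3\zeta F\|e_*\|_a\le5\zeta^2\|e_*\|_a^2 .\end{aligned} \tag{16}$$

The joint law of the error vectors is invariant under rotations of $\mathbb R^{N-n_1}$. We may therefore apply an independent Haar rotation and condition on the unrotated vectors.

For one triple, the deviation that defines $\zeta$ then has the law of $\|W_a^{-1/2}(W_b-W_a)W_a^{-1/2}\|$. Here $W_a$ and $W_b$ are independent standard Wishart matrices of order at most three with $h$ degrees of freedom. For $4\le p\le ch$, Bernstein's inequality bounds the $L^{2p}$ norm of $\|W_b-W_a\|$ by $C\sqrt{ph}$. Inverse chi-squared moments bound that of $\operatorname{tr}W_a^{-1}$ by $C/h$.

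Take the maximum over triples, with $p=\max(4,\log|\mathcal T|)$. This gives $(E\zeta^4)^{1/2}\le Cp/h\le C\ell/n$. Under the same conditioning, $E\|e_*\|_a^4\le3(E\|e_*\|_a^2)^2$.

Apply Cauchy–Schwarz in (16), and then remove the conditioning. The weights use only the errors in group $a$, so the rows of group $b$ are exchangeable with the last $m$ rows. Hence

$$R(\hat\delta,P)\le(1+C\ell/n)\,\frac{E\|e_*\|^2}{N-n_1}. \tag{17}$$

*Step 2: one scheme is nearly optimal.* The forecast (4) is unchanged when $t$ is multiplied by a constant, so we may again take $\sigma^2=1$. Then $s_j\le\phi(0)\le N^2$. Round each $s_j$ up to a grid value $s_j^+\le(1+\epsilon)s_j+N^{-2}$.

The vector $1+s^+$ is at least $\tau$ and drops only where $\tau$ drops. With the corresponding models of the hull scheme, it forms a member of $\mathcal T$ that satisfies the condition of Lemma 2.

Let $d_1$ be the effective dimension of $s^+$ with $n_1$ in place of $n$. If $d_1>d$, its value of $\kappa$ exceeds that in (8). In either case, therefore, $d_1\le(1+\epsilon)d+1\le(1-\eta/2)n_1$. By Lemmas 2 and 5, for $P\in\mathcal P$ this scheme has

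$$\frac{E\|e_*\|^2}{N-n_1}\le1+\frac{d_1}{n_1-d_1}+\frac{C_\eta}n\le1+(1+C_\eta\epsilon)\mathcal E .$$

Substitute in (17) and use $d/n\le\mathcal E\le1/\eta$. ∎

## 5 The Value of Knowing the Distribution of the Regressors

### 5.1 A Sharp Dimension-Free Bound

Let $\bar R_\Sigma$ and $R^*_\Sigma$ be the two minimax risks when the forecast may also use the true matrix $\Sigma=Exx'$.

**Theorem 4.** For all $n$, $m$, $q$, $\mathcal M$ and positive bounds,

$$\bar R_\Sigma\le\bar R\le\Big(1+\frac nm\Big)\bar R_\Sigma. \tag{18}$$

For each $n$ and $m$, no smaller factor is valid for all $q$, lists and bounds. Under the conditions of Theorem 2, also

$$R^*\le(1+C_\eta d^{-1/4})\Big(1+\frac nm\Big)R^*_\Sigma. \tag{19}$$

*Proof.* The first inequality in (18) is immediate. For a positive semidefinite matrix $M$ of order $n+1$, define the concave function

$$\Psi(M)=\min\{g'Mg:g_{n+1}=1\}.$$

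In the notation of Lemma 5, $mB(\tau)=E\operatorname{tr}\{(I_N-H)\Lambda\}$. This is the expected squared distance of a $N(0,\Lambda)$ vector from the span of $n$ independent copies. Hence, for independent $\xi_j\sim N(0,I_{n+1})$,

$$\frac mNB(\tau)=E\Psi\Big(\sum_{j=1}^NM_j\Big),\qquad M_j=\frac{\tau_j}N\xi_j\xi_j' .$$

Now take $\theta_j=\gamma_j\sqrt{s_j/N}$. Construct the regressors as in Lemma 4 but with $L=I_p$, so that $\Sigma$ is fixed. Inequality (7) still holds, and $EV_k\le(N-k)^{-1}\sum_{j>k}s_j$ for $k<N$. Up to an arbitrarily small rescaling, this prior belongs to $\Gamma$.

Given $\Xi$, the responses are normal. The Bayes risk is therefore

$$E\Psi\Big(\sum_j\frac{s_j}N\xi_j\xi_j'+\sigma^2I_{n+1}\Big)=E\Psi\Big(\sum_j\Big\{\frac{s_j}{\tau_j}M_j+\frac{\sigma^2}{\tau_j}EM_j\Big\}\Big).$$

By concavity and Jensen's inequality, moving one independent summand towards its mean cannot decrease this expectation. The Bayes risk is thus at least $(m/N)B(\tau)$, which proves (18).

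For (19), use this prior with $\tilde s$ in place of $s$, and condition on $\mathcal A$. By (13), the constraints hold for each $\theta$. The bound $E\mu^4\le9\bar s^2$ remains valid, so the argument for (14) gives

$$R^*_\Sigma\ge(m/N)B(\sigma^2+\tilde s)-Cd^{-1/4}\mathcal E .$$

Combine this with (12), Theorem 2, $R^*_\Sigma\ge\sigma^2$ and $\mathcal E\le\sigma^2/\eta$.

For sharpness, take $q=N$. Let the list consist of the null model, with bound 1, and the full model, with bound $\sigma^2<1$. Then every $\tau_j$ equals 1, so $\bar R=1$.

If $\Sigma$ is known, standardize the regressors to have covariance $I_N$ and apply ordinary ridge regression with factor $k>0$. By rotation invariance, its average risk under any prior in $\Gamma$ is at most

$$N^{-1}E\operatorname{tr}\{k^2(X_1'X_1+kI_N)^{-2}\}+\sigma^2\{1+n/(4k)\}.$$

Letting $\sigma\to0$ and then $k\to0$ gives the limit $m/N$. ∎

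### 5.2 A Numerical Illustration

Let the list consist of the null and full models, with bounds $\sigma^2+r^2$ and $\sigma^2$, and let $q<N$. Then $s_j=Nr^2/q$ for $j\le q$. The forecast of the hull scheme is $X_2\tilde\beta$, where

$$\tilde\beta=\Big(X_1'X_1+\frac{q\sigma^2}{r^2}\,\frac{X'X}N\Big)^{-1}X_1'Y_1 .$$

The ridge matrix is thus a multiple of the pooled estimate of $Exx'$. When $q=n$, equation (8) becomes

$$\mathcal E+\frac m{n+m}\,\frac{\mathcal E^2}{\sigma^2}=r^2 .$$

Table 1 evaluates the limit given by Theorem 2.

**Table 1: Limiting minimax risk for $q=n$, $\sigma^2=1$ and $r^2=9$**

| Limit of $m/n$ | 0 | 0.1 | 1 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $R^*$ | 10.00 | 6.87 | 4.36 | 3.64 | 3.54 |

The first column includes $m=1$. In this example, therefore, no method that forecasts a response from the complete observations and its own row alone improves asymptotically on the zero forecast in the worst case. This covers all ordinary ridge and MA methods, however they are tuned. With $m=n$, pooling the regressors removes more than half of the risk.

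## 6 Conclusions

We have determined how well one can forecast in a Gaussian regression from bounds on the fit of candidate models and a finite amount of information about the regressors. The bounds matter only through a convex hull. Its slopes give the biasing factors of GRR forecasts, and a model averaging matrix on the pooled sample gives their regressors. The resulting forecast is exactly minimax when the bounds hold on average. When they hold for each distribution, it is asymptotically minimax under the conditions of Theorem 2.

Three limitations should be noted. The proofs use normality of the regressors. The least favorable priors use nearly collinear designs, so smaller risks may be possible when the condition number is known to be bounded. Finally, Theorem 3 establishes statistical feasibility but does not provide a fast algorithm.
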